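# The Cost of LMI Certificates in Mechanism Design with Quadratic Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garjani, Shokri and Kebriaei design allocation mechanisms whose payments are quadratic in demands and nonnegative bids, subject to a linear matrix inequality (LMI) that makes the induced game monotone. We ask what this LMI costs when the capacity region is any down-closed polytope and the number of bids is free. We assume at least three agents and a known modulus of strong concavity.

The strict LMI never permits exact strong Nash implementation. Under the non-strict LMI, the least total message length equals the extension complexity of the region, up to a constant factor. Without the LMI, and for regions whose inequalities have polynomial bit length, concave quadratic mechanisms of polynomial size exist exactly when linear optimization has short nonuniform optimality proofs. If linear optimization takes polynomial time, such a mechanism can be budget balanced and individually rational at equilibrium, with allocations that converge in mean square under undamped best responses with square-summable sampling errors. For wireless link scheduling, imposing the LMI raises the number of bids from polynomial to exponential in the number of radios.

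**Keywords:** Mechanism design, resource allocation, monotone game, extension complexity.

## 1. Introduction

A network manager who does not know the agents' valuations can still obtain an efficient allocation, by choosing payments under which every Nash equilibrium (NE) maximizes welfare. Garjani, Shokri and Kebriaei [1] propose to find such payments by convex optimization. They fix a quadratic family and express the desired properties as LMIs in its coefficients. Their central LMI is Rosen's monotonicity condition [2].

In [1], each agent submits one price for each capacity constraint. Many networks have too many constraints for this. A wireless network in which each radio serves one link at a time has exponentially many, although optimal schedules can be computed in polynomial time [3]. How many bids does a quadratic mechanism need for such a network, and does the answer change when the mechanism must satisfy the LMI?

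**Table 1.** Quadratic mechanisms for $N\ge3$ agents. The last two rows concern regions whose inequalities have polynomial bit length.

| Requirement | What is possible | Result |
|---|---|---|
| Strict LMI | No exact implementation | Corollary 1 |
| Non-strict LMI | Message length $\Theta(\text{extension complexity})$ | Theorems 1, 2 |
| Payoffs concave in own message | Polynomial size iff optimality has short proofs | Theorem 4 |
| Convergent best responses | Polynomial size if optimization takes polynomial time | Theorem 5 |

Mechanisms in which an agent's price is set by the others go back to Hurwicz [4]. Reichelstein and Reiter [5] study their minimal message dimension. Stability has been obtained through supermodularity [6] and contraction [7, 8]. These works do not relate the size of a quadratic mechanism to the geometry of the capacity region, and we know of no work that does.

Extension complexity originates with Yannakakis [9], and we use the lower bounds for matchings in [10–12]. The closest analogue of our lower bound is due to Hertrich and Loho [13], who bound the size of input-convex neural networks by extension complexity. In the other direction, [14] converts polynomial-time optimization over integral polytopes into small piecewise linear circuits for their support functions. We need a version of that principle for projections, whose slopes are rational, and prove it as Lemma 2.

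The contributions are the following.

- **The cost of the LMI.** We determine the least message length under the LMI up to a constant factor. A corresponding lower bound holds for approximate implementation with bounded valuations and price caps.
- **The power of quadratic payments.** We characterize when concave quadratic mechanisms of polynomial size exist. We also show that checking a given mechanism is coNP-hard, even in the setting of [1].
- **Stability without monotonicity.** For every region in the last row of Table 1, we obtain a polynomial-size mechanism whose best-response allocations converge to the optimum. For link scheduling, it is exponentially smaller than any mechanism satisfying the LMI.

## 2. Problem Formulation

### 2.1 Resource allocation network

There are $N$ agents and $K$ resources. Put $d=NK$. Agent $n$ has a private set $\mathcal X_n\subset\mathbb R^K_{\ge0}$ and a private valuation $V_n(x_n)=\mathbb E[\psi_n(x_n;\xi_n)]$. Write $\mathcal X=\prod_n\mathcal X_n$ and $V(x)=\sum_nV_n(x_n)$.

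**Assumption 1.** Each $\mathcal X_n$ is convex and compact and contains $0$. Each $V_n$ is continuous and $\alpha$-strongly concave, and $V_n(0)=0$.

We call such data an *environment*. As in [1], the manager knows $\alpha$. After dividing valuations and payments by $\alpha$, we take $\alpha=1$ throughout.

**Assumption 2.** The capacity region $\mathcal P\subset[0,1]^d$ is a polytope containing the unit vectors. It is down-closed: $0\le y\le x\in\mathcal P$ implies $y\in\mathcal P$.

In suitable units, the region of [1] is $\{x\ge0:\sum_nx_n\le\mathbf 1\}$. The manager seeks
$$x^o=\arg\max\{V(x):x\in\mathcal X\cap\mathcal P\}.$$

Let $\mathcal C=\mathcal P-\mathbb R^d_{\ge0}$, with normal cone $N_{\mathcal C}$ and support function $h$. For $\lambda\ge0$ we have $h(\lambda)=\max_{x\in\mathcal P}\lambda^\top x\ge\|\lambda\|_\infty$. For other $\lambda$, $h(\lambda)=\infty$. Let $x(\lambda)$ be the maximizer of $V(x)-\lambda^\top x$ on $\mathcal X$. The conditions
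$$x=x(\lambda),\qquad\lambda\in N_{\mathcal C}(x)\tag{1}$$
imply $x=x^o$, and we then call $\lambda$ a *supporting price*. One exists by the subdifferential sum rule, because $0\in\mathcal X\cap\operatorname{int}\mathcal C$.

We write $\mathcal E(b)$ for the environment with $\mathcal X=[0,1]^d$ and $V(x)=b^\top x-\frac12\|x\|^2$. Its optimum is the Euclidean projection $\Pi_{\mathcal P}(b)$.

The *extension complexity* $\operatorname{xc}(\mathcal P)$ is the least number of inequalities in a linear system whose solution set has $\mathcal P$ as an affine image. It is at least $d+1$.

A sequence of regions of growing dimension is *well described* if $\mathcal P=\{x\ge0:Dx\le c\}$, where the entries of $D$ and $c$ are nonnegative integers of bit length polynomial in $d$. The number of rows is unrestricted. We may assume that setting entries of a row to zero gives another row with the same right-hand side. Then $\mathcal C=\{x:Dx\le c\}$.

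### 2.2 Incentive mechanism design problem

In a *quadratic mechanism*, agent $n$ sends a demand $x_n\in\mathcal X_n$ and bids $p_n\in\mathbb R^{m_n}_{\ge0}$. It receives $x_n$ and pays
$$t_n=\tfrac12p^\top A^np+p^\top B^nx+p^\top a^n.\tag{2}$$
Its utility is $U_n=V_n-t_n$. This is the class of [1], except that there $m_n=K$. The number of bids is $m=\sum_nm_n$, and the total message length is $m+d$. A mechanism has *polynomial size* if $m$ and the bit lengths of its coefficients are polynomial in $d$.

Put $s=(x,p)$. Stacking the derivatives of each $t_n$ with respect to agent $n$'s own variables gives an affine map $Gs+g$, where
$$G=\begin{pmatrix}0&G_{xp}\\G_{px}&G_{pp}\end{pmatrix},\qquad g=\begin{pmatrix}0\\g_p\end{pmatrix}.$$
Let $M=G+\operatorname{diag}(I_d,0)$. Condition P1(ii) of [1] is
$$M+M^\top\succeq\upsilon I\tag{3}$$
with $\upsilon>0$.

**Definition 1.** A quadratic mechanism is *certified* if (3) holds with some $\upsilon\ge0$. It is *concave* if, in every environment, each $U_n$ is concave in agent $n$'s message.

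Certified mechanisms are concave, as the agents' diagonal blocks of (3) show. We consider the following properties, each required in every environment.

- **P1.** The NE is unique whenever the supporting price is unique.
- **P2.** An NE exists, and every NE has $x=x^o$. We then say that the mechanism *implements* $\mathcal P$.
- **P3.** At every NE, $\sum_nt_n=0$.
- **P4.** At every NE, $U_n\ge0$ for all $n$.
- **P5.** The allocations generated by simultaneous best responses converge to $x^o$.

Our P1 is weaker than the unconditional uniqueness sought in [1].

**Remark 1.** The lower bounds concern the class (2). They do not apply to arbitrary payment functions or message sets, which can encode $\mathcal P$ directly.

## 3. Specification of the Payment Function

For $N\ge3$, our constructions use two assignments of roles.

- The agent $\iota(n)$ posts the price of agent $n$. Set $\iota(2)=3$, and $\iota(n)=2$ otherwise.
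- The agent $\rho(n)$ receives what $n$ pays for its resources. Set $\rho(1)=3$, and $\rho(n)=1$ otherwise.

Thus $n,\iota(n),\rho(n)$ are distinct, and $\iota(n)\ne1$.

### 3.1 Payments that satisfy the LMI

We use a standard fact about linear complementarity [19, Theorem 3.1.2]. If $A+A^\top\succeq0$ and the system $p\ge0$, $Ap+q\ge0$ is feasible, then it has a solution with $p^\top(Ap+q)=0$.

**Theorem 1.** *If a certified mechanism with $m$ bids implements $\mathcal P$, then*
$$\mathcal P=\{x\ge0:\ G_{px}x+G_{pp}p+g_p\ge0\text{ for some }p\ge0\}.\tag{4}$$
*In particular, $\operatorname{xc}(\mathcal P)\le2m+d$.*

**Proof.** Let $\bar x\in\mathcal P$. The environment $\mathcal E(\bar x)$ has an NE with allocation $\bar x$. The first-order conditions for its bids put $\bar x$ in the right side of (4).

Conversely, let $\bar x$ belong to the right side. By the fact above, there is $\bar p\ge0$ such that $G_{px}\bar x+G_{pp}\bar p+g_p$ is nonnegative and orthogonal to $\bar p$. Take for $\mathcal X$ a box containing $0$ and $\bar x$, and put
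$$V(x)=(\bar x+G_{xp}\bar p)^\top x-\tfrac12\|x\|^2.$$
Every agent's first-order conditions hold at $(\bar x,\bar p)$. By concavity this profile is an NE, so P2 gives $\bar x\in\mathcal P$. ∎

**Corollary 1.** *No mechanism satisfying (3) with $\upsilon>0$ implements a capacity region.*

**Proof.** A complementarity problem with a positive definite matrix is solvable for every $q$ [19, Theorem 3.1.6]. Hence (4) would give $\mathcal P=\mathbb R^d_{\ge0}$. ∎

**Remark 2.** The conditions of [1] are accordingly inconsistent. This can also be seen directly: condition P2(i) there gives $s^\top Ms=0$ whenever $x=0$ and all $p_n$ are equal. So Proposition 3 of [1] cannot hold as stated. This concerns the certificate, and does not show that the payment function proposed there fails to implement the optimum.

**Remark 3.** The proof of Theorem 1 uses only concavity and the fact that feasibility implies solvability. It therefore covers concave mechanisms for which $G_{pp}$ becomes monotone after a positive row scaling, as with Rosen's weights. It also covers concave mechanisms that are supermodular in the bids, for which $G_{pp}$ has nonpositive off-diagonal entries [19, Section 3.11].

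Theorem 1 is tight up to a constant factor.

**Theorem 2.** *For $N\ge3$, some certified mechanism with at most $3\operatorname{xc}(\mathcal P)+d$ bids satisfies P2–P4. Hence the least total message length of a certified mechanism implementing $\mathcal P$ lies between $\frac12\operatorname{xc}(\mathcal P)$ and $5\operatorname{xc}(\mathcal P)$.*

**Proof.** Let $r=\operatorname{xc}(\mathcal P)$. Passing to slack variables and splitting equations gives
$$\mathcal P=\{Fu+y_0:u\in\mathbb R^r_{\ge0},\ Yu\le\eta\},$$
where $Y$ has at most $2r$ rows. Introduce bids $u,\pi,\lambda$ as follows.

| Variable | Holder | Unit charge |
|---|---|---|
| $x_n$ | $n$ | $\lambda_n$ |
| $u$ | $1$ | $Y^\top\pi-F^\top\lambda$ |
| $\pi$ | $2$ | $\eta-Yu$ |
| $\lambda_n$ | $\iota(n)$ | $(Fu+y_0-x)_n$ |

Each holder pays the inner product of its variable and the unit charge. In addition, $\rho(n)$ receives $\lambda_n^\top x_n$. No unit charge depends on its payer's message, and no receipt depends on its recipient's message. The unit charges therefore form $Gs+g$. The matrix $G$ is skew-symmetric, so (3) holds with $\upsilon=0$.

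A profile is an NE exactly when $x=x(\lambda)$ and the last three unit charges are nonnegative and orthogonal to their variables. By linear programming duality, $y=Fu+y_0$ then maximizes $\lambda^\top y$ over $\mathcal P$. Also $x\le y$ and $\lambda^\top x=\lambda^\top y$, which gives (1).

Conversely, given a supporting price, choose a feasible $u$ with $Fu+y_0=x^o$ and an optimal dual solution $\pi$. This gives an NE.

At any NE, only the transfers $\lambda_n^\top x_n\ge0$ remain. They cancel in total, and $U_n\ge V_n(x_n)-\lambda_n^\top x_n\ge V_n(0)=0$. ∎

One might try to avoid these bounds by accepting a small error, bounding the valuations, or capping the bids as in Assumption 4 of [1]. The next theorem allows all three.

**Theorem 3.** *Let $0<\varepsilon\le1$. Consider a certified mechanism with $m$ bids, any of which may have an upper bound. Suppose that for each $b\in[0,5d/\varepsilon]^d$, the environment $\mathcal E(b)$ has an NE with $\|x-x^o\|_1\le\varepsilon$. Then there is a polytope $\mathcal P'$ with*
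$$\mathcal P\subseteq\mathcal P'\subseteq(1+3\varepsilon)\mathcal P,\qquad\operatorname{xc}(\mathcal P')=O(m+d),$$
*where the implied constant is absolute.*

**Proof.** Write the upper bounds on demands and bids as $Js\le\bar s$, and append their multipliers to $s$. This gives a vector $z$ of dimension $k\le2(m+d)$. Define $E$ by $E^\top z=x$, and put
$$w(z)=\bar Mz+\begin{pmatrix}g\\\bar s\end{pmatrix},\qquad\bar M=\begin{pmatrix}M&J^\top\\-J&0\end{pmatrix}.$$
By (3), $\frac12(\bar M+\bar M^\top)=S^\top S$ for a square matrix $S$.

Let $Z=\{z\ge0:w(z)\ge0\}$ and $\phi(z)=z^\top w(z)$. The first-order conditions of the assumed NE of $\mathcal E(b)$ give a point $z_b$, with allocation $x_b$, such that
$$z_b\ge0,\qquad w(z_b)\ge Eb\ge0,\qquad\phi(z_b)=b^\top x_b.$$
For $z\in Z$, expanding $(z-z_b)^\top(w(z)-w(z_b))\ge0$ gives an inequality of Fitzpatrick type [26]:
$$b^\top E^\top z\le b^\top x_b+\phi(z).\tag{5}$$

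Since $\phi(z_0)=0$, we also have
$$\phi(z)=\|S(z-z_0)\|^2+\ell(z),\qquad\ell(z)=z^\top w(z_0)+z_0^\top w(z).$$
The function $\ell$ is affine and is nonnegative on $Z$.

By [20, Theorem 1.1], there is a polytope $\mathcal B\subset\mathbb R^k$ between the Euclidean balls of radii $1$ and $2$, with $\operatorname{xc}(\mathcal B)=O(k)$. Set
$$Z'=\{z\in Z:\ell(z)\le d,\ S(z-z_0)\in\sqrt d\,\mathcal B\},$$
$$\mathcal P'=\{y\ge0:\|y-E^\top z\|_1\le\varepsilon\text{ for some }z\in Z'\}.$$
This describes $\mathcal P'$ by $O(m+d)$ inequalities. The set $Z'$ contains every $z\in Z$ with $\phi(z)\le d$, and $\phi\le5d$ on $Z'$.

If $b\in\mathcal P$, then $x^o=b$ and $\phi(z_b)=b^\top x_b\le d$. Hence $b\in\mathcal P'$.

If $y\in\mathcal P'$ and $b\ge0$ has $\|b\|_\infty=5d/\varepsilon$, then (5) gives
$$b^\top y\le b^\top x_b+5d+\varepsilon\|b\|_\infty\le h(b)+3\varepsilon\|b\|_\infty\le(1+3\varepsilon)h(b).$$
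By homogeneity, $b^\top y\le(1+3\varepsilon)h(b)$ for all $b\ge0$. Thus $y\in(1+3\varepsilon)\mathcal C$, and $y\ge0$ gives $y\in(1+3\varepsilon)\mathcal P$. ∎

### 3.2 Payments that need not satisfy the LMI

Without (3), the bids can carry out a computation. The next lemma adapts game gadgets [16] and imitation games [25] to the class (2). Write $[a]_+=\max(a,0)$.

**Lemma 1.** *Let $N\ge3$. Consider $k$ rules $z_j=[\ell_j(x,z)]_+$ with $\ell_j$ affine, and designate $d$ of the variables $z_j$ as a vector $\lambda$. There is a concave quadratic mechanism with $2k+2d$ bids $z,z',x',x''$ whose best responses are unique and given by*
$$z\leftarrow[\ell(x',z')]_+,\quad z'\leftarrow z,\quad x'\leftarrow x,\quad x''\leftarrow x',\quad x\leftarrow x(\lambda').\tag{6}$$
*Here $\lambda'$ is the part of $z'$ corresponding to $\lambda$. The equilibria correspond bijectively to the solutions of the rules with $x=x(\lambda)$, and P3 and P4 hold.*

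**Proof.** Assign holders and charges as follows.

| Variable | Holder | Charge |
|---|---|---|
| $z_j$ | $1$ | $\frac12z_j^2-z_j\ell_j(x',z')+\frac12(z_j')^2$ |
| $z_j'$ | $\iota(n)$ if part of $\lambda_n'$, otherwise $2$ | $\frac12(z_j'-z_j)^2$ |
| $x_n'$ | $\iota(n)$ | $\frac12\lVert x_n'\rVert^2-x_n^\top x_n'+\frac12\lVert x_n''\rVert^2$ |
| $x_n''$ | $1$ | $\frac12\lVert x_n''-x_n'\rVert^2$ |
| $x_n$ | $n$ | $x_n^\top\lambda_n'$, paid to $\rho(n)$ |

The payments have the form (2). Each charge depends on its payer's message only through the variable in its row. Receipts do not depend on the recipient's message. This proves concavity and (6).

At a fixed point of (6), we have $z_j\ell_j=z_j^2$, so the first four kinds of charge vanish. P3 and P4 follow as in Theorem 2. ∎

Maxima, minima and absolute values are linear combinations of their arguments and terms $[\cdot]_+$. We use them freely in rules.

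**Definition 2.** A sequence of regions has *short optimality proofs* if, for each $L$, a nondeterministic Boolean circuit of size polynomial in $d$ and $L$ recognizes the pairs $(v,b)$ of bit length at most $L$ with $v\in\arg\max_{x\in\mathcal P}b^\top x$. Here $b\in\mathbb Z^d_{\ge0}$, and $v$ is given as an integer vector over a positive common denominator.

**Theorem 4.** *Let $N\ge3$. A well-described sequence of regions is implemented by concave quadratic mechanisms of polynomial size if and only if it has short optimality proofs. In that case P3 and P4 can also be met.*

**Proof.** Suppose the mechanisms exist. A point $v$ maximizes $b^\top x$ over $\mathcal P$ exactly when $v=\Pi_{\mathcal P}(v+b)$. By P2, this holds exactly when $\mathcal E(v+b)$ has an NE with allocation $v$. By concavity, the equilibria are the solutions of the first-order conditions. Once the support of $p$ is guessed, these conditions form a rational linear system of polynomial size. Its feasibility is decidable in polynomial time, which gives the circuit.

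For the converse, the rules of Lemma 1 allow four operations.

- The rule $z=[z]_+$ guesses an arbitrary nonnegative real.
- The rule $z=[z+\ell]_+$, with a new variable $z$, is solvable exactly when $\ell\le0$. So inequalities and equations can be imposed.
- Imposing $\min(a,1-a)=0$ makes a guessed number $a$ a bit. Boolean circuits are then evaluated using $\min$, $\max$ and $1-a$.
- To multiply a bit $a$ by a real $y\ge0$, guess $y_0,y_1\ge0$ and impose $y_0+y_1=y$ and $\min(y_0,a)=\min(y_1,1-a)=0$. Then $y_1=ay$. So integers given in binary can be multiplied by reals.

Guess nonnegative integer vectors $v_0,\dots,v_d$ and $b_1,\dots,b_d$, and positive integers $q_0,\dots,q_d$, all of polynomial bit length. For every $i$ and $j$, guess and verify a proof that $v_i/q_i$ maximizes $b_j^\top x$ over $\mathcal P$. Finally, guess $\theta,\beta,\lambda\ge0$ and impose
$$\sum_i\theta_iq_i=1,\qquad x=\sum_i\theta_iv_i,\qquad\lambda=\sum_j\beta_jb_j.$$
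Every solution has $x\in\mathcal P$ and $\lambda\in N_{\mathcal C}(x)$.

Every such pair $(x,\lambda)$ arises, by an argument familiar from [18]. By Carathéodory's theorem, $x$ is a convex combination, with positive weights, of at most $d+1$ vertices. These have polynomial bit length by Cramer's rule. Likewise, $\lambda$ is a nonnegative combination of at most $d$ rows of $D$ that are tight at $x$. Each of these rows is tight at each of those vertices. Pad the two lists with repeated vertices and zero vectors, respectively.

Lemma 1 and (1) now give P2–P4. ∎

It is natural to look for a replacement for (3) that accepts exactly the valid mechanisms. Unless $\mathrm{NP}=\mathrm{coNP}$, no certificate verifiable in polynomial time can do so.

**Proposition 1.** *It is coNP-hard to decide whether a given concave quadratic mechanism implements $\{x\ge0:\sum_nx_n\le1\}$, even with $K=1$ and one bid per agent.*

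**Proof.** Take a CNF formula. Every bid below has its own agent, and a rule $p_j=[\ell_j]_+$ is imposed by the charge $\frac12p_j^2-p_j\ell_j$.

For each Boolean variable, use bids $z=[z']_+$ and $z'=[z]_+$, and literal bids $[z-1]_+$ and $[1-z]_+$. For each clause, use a bid $c_j=[1-\text{sum of its literal bids}]_+$. Put $w=[1-\sum_jc_j]_+$. If $w>0$, every clause has a positive literal bid. Opposite literal bids are never both positive, so the formula is then satisfiable. Conversely, a satisfying assignment, encoded by $z\in\{0,2\}$, gives $w=1$.

Agent 1 holds a bid $\lambda$, and two more bids follow the rules $x_1'=[x_1]_+$ and $\lambda'=[\lambda]_+$. Agent 1 pays
$$\lambda'x_1+\lambda\Big(1+w-x_1'-\sum_{n\ne1}x_n\Big).$$
Every other agent additionally pays $\lambda x_n$. For each choice of the numbers $z\ge0$, equilibria exist and allocate optimally for capacity $1+w$. So P2 holds exactly when the formula is unsatisfiable. ∎

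## 4. Stochastic Dynamic Stability

In Theorem 4, the agents must guess proofs to reach an equilibrium. We now replace guessing by a price adjustment that the bids compute. Its rest points must be exact for all real demands, so a small absolute error is not enough. A constant relative error is.

A *rectifier circuit* is a sequence of gates $[\ell]_+$, where each $\ell$ is a rational linear form in the inputs and earlier gates. Its output is such a linear form. Its size counts gates and coefficient bits.

The next proof combines the decomposition of Frank and Tardos [15], continuous bit extraction as in [16], and Adleman's amplification argument [17].

**Lemma 2.** *Let $f:\mathbb R^k\to\mathbb R$ belong to a family that can be evaluated exactly at rational points in polynomial time. Let $\mathcal A=\{a\in\mathbb Z^k:\|a\|_1\le H\}$, where $H$ is a positive integer. Suppose $\mathbb R^k$ is covered by cones defined by inequalities $a^\top u\ge0$ with $a\in\mathcal A$. Suppose that on each cone $f(u)=a^\top u/\Delta$ for some $a\in\mathcal A$ and $\Delta\in\{1,\dots,H\}$. Then a rectifier circuit $\tilde f$ of size polynomial in $k$ and $\log H$ satisfies*
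$$|\tilde f(u)-f(u)|\le\tfrac14|f(u)|\qquad\text{for all }u\in\mathbb R^k.\tag{7}$$

**Proof.** *Step 1: a decomposition.* Put $\delta=1/(10H)$ and $\bar q=2^{k^2}(2/\delta)^k$. Start with $u_1=u$. While $t_i=\|u_i\|_\infty$ is positive, take any integer $q_i\in[1,\bar q]$ and integer vector $v_i$ with
$$\|q_iu_i/t_i-v_i\|_\infty\le\delta,\tag{8}$$
and set $u_{i+1}=q_iu_i-t_iv_i$. Step 2 shows how to find such a pair.

We have $\|v_i\|_\infty\le\bar q$ and $t_{i+1}\le\delta t_i$. Any coordinate of $u_i$ that lies in $\{0,\pm t_i\}$ is zero in $u_{i+1}$. The process therefore stops within $k$ steps. With $\beta_i=t_i/(q_1\cdots q_i)$,
$$\Big\|u-\sum_{j\le i}\beta_jv_j\Big\|_\infty=\frac{t_{i+1}}{q_1\cdots q_i}\le\delta\beta_i.$$

Let $a\in\mathcal A$. If all $a^\top v_i$ vanish, then $a^\top u=0$. Otherwise, the first nonzero integer $a^\top v_i$ satisfies
$$|a^\top u-\beta_ia^\top v_i|\le\tfrac1{10}|\beta_ia^\top v_i|.\tag{9}$$

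Put $\theta=1/(3H\bar q)$ and $\bar v_i=\sum_{j\le i}\theta^{j-1}v_j$. The first nonzero term of $a^\top\bar v_i$ outweighs the later ones. By (9), $a^\top\bar v_i$ is zero or has the sign of $a^\top u$. Hence each of the given cones that contains $u$ contains every $\bar v_i$.

If $i$ is the first index with $f(\bar v_i)\ne0$, put
$$\gamma_i=\frac{f(\bar v_i)}{\theta^{i-1}q_1\cdots q_i}.$$
For every other index, put $\gamma_i=0$. The number $\gamma_i$ depends only on the first $i$ pairs $(q_j,v_j)$. Applying (9) to the linear piece of $f$ on a cone containing $u$ gives
$$|f(u)-f^*|\le\tfrac1{10}|f^*|,\qquad f^*=\sum_it_i\gamma_i.$$

A nonzero $|\gamma_i|$ lies between $1/(H\bar q^k)$ and $H\bar q$. So it has a binary approximation $\tilde\gamma_i$ of polynomial length and relative error at most $1/10$. Then
$$\Big|\sum_it_i\tilde\gamma_i-f(u)\Big|\le\tfrac15|f^*|\le\tfrac29|f(u)|.$$

*Step 2: a random circuit.* Let $L$ be the least integer with $2^{-L}\le\delta/(2\bar q)$, and put $\Gamma=4k^22^L$. Draw a seed $\sigma$ uniformly from $\{0,\dots,4k^2-1\}^k$. The circuit $f_\sigma$ has $k$ stages.

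Stage $i$ computes $t_i=\|u_i\|_\infty$ and represents bits by the values $0$ and $t_i$. For each coordinate $j$, it starts from $y=u_{ij}+(1+\sigma_i/\Gamma)t_i$. For $l=-1,0,\dots,L$, it computes
$$b_l=\min\{t_i,[\Gamma(y-2^{-l}t_i)]_+\},\qquad y\leftarrow y-2^{-l}b_l.$$

Suppose $t_i>0$. The initial ratio $y/t_i$ lies in $[0,4)$. If its residue modulo $2^{-L}$ is at least $1/\Gamma$, then each difference $y-2^{-l}t_i$ is negative or at least $t_i/\Gamma$. In that case the $b_l$ are exactly the binary digits of the ratio. Given $u_i$, this condition fails for one value of $\sigma_i$ per coordinate. Since $u_i$ is independent of $\sigma_i$, all extractions succeed with probability at least $3/4$.

After a successful extraction, the digits determine a rational $\hat w$ with $\|\hat w-u_i/t_i\|_\infty\le2^{-L}$. By [21, Proposition 1.39], one can find in polynomial time an integer $q_i\in[1,\bar q]$ and an integer vector $v_i$ with $\|q_i\hat w-v_i\|_\infty\le\delta/2$. This implies (8).

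Consequently, a Boolean circuit of polynomial size computes $q_i,v_i,\tilde\gamma_i$ from the digits extracted in stages $1,\dots,i$. It outputs positive and negative parts separately, in binary. We simulate it at scale $t_i$ using $\min$, $\max$ and $t_i-b$. A bit $b$ from an earlier stage is brought to this scale by $\min(b,t_i)$.

The quantities $t_iv_i$ and $t_i\tilde\gamma_i$ are linear in the output wires. The product of $u_{ij}$ and a digit of $q_i$, represented by $b\in\{0,t_i\}$, is $\max(-b,\min(u_{ij},b))$. So the stage also computes $u_{i+1}$. If $t_i=0$, all wires of the stage are zero.

The output is $f_\sigma(u)=\sum_it_i\tilde\gamma_i$. For each fixed $u$, it satisfies the inequality in (7) with probability at least $3/4$.

*Step 3: one circuit for all inputs.* Form a list of linear forms containing:

- every $a\in\mathcal A$;
- every gate's argument, for every seed and every activation pattern of the earlier gates;
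- $\ell-\frac34a/\Delta$ and $\ell-\frac54a/\Delta$, for every resulting output form $\ell$ and every possible $a$ and $\Delta$.

The logarithm of the length $\Lambda$ of this list is polynomial. The signs of these forms at $u$ determine which seeds satisfy the inequality in (7) at $u$. An arrangement of $\Lambda$ hyperplanes in $\mathbb R^k$ has at most $(2\Lambda+1)^k$ sign patterns.

Draw an odd number $J>8k\ln(2\Lambda+1)$ of independent seeds. For a fixed sign pattern, Hoeffding's inequality bounds the probability that at least half of them fail by $e^{-J/8}$. By the union bound, some choice has a successful majority at every $u$. The median of its $J$ outputs, computed by a sorting network, satisfies (7). ∎

**Assumption 3.** The regions are well described, and linear functions can be maximized over them in polynomial time.

Define the exact price update
$$\mu(x,\lambda)=x+\lambda-\Pi_{\mathcal C}(x+\lambda).$$
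It is nonnegative, and it equals $\lambda$ exactly when $\lambda\in N_{\mathcal C}(x)$.

**Lemma 3.** *Under Assumption 3, there is a polynomial-size rectifier circuit $\mathcal R$, with $d$ output gates, such that for all $x$ and $\lambda$,*
$$\|\mathcal R(x,\lambda,1)-\mu(x,\lambda)\|\le\tfrac14\|\mu(x,\lambda)-\lambda\|.\tag{10}$$

**Proof.** Put $\mathcal C_t=\{y:Dy\le|t|c\}$ and $f(x,\lambda,t)=x-\Pi_{\mathcal C_t}(x+\lambda)$. We check the hypotheses of Lemma 2 for each coordinate of $f$.

Write $u=x+\lambda$. By Carathéodory's theorem, some linearly independent set $I$ of rows, possibly empty, satisfies
$$\kappa:=(D_ID_I^\top)^{-1}(D_Iu-|t|c_I)\ge0,\qquad D(u-D_I^\top\kappa)\le|t|c.$$
Whenever these inequalities hold, the projection is $u-D_I^\top\kappa$. For fixed $I$ and a fixed sign of $t$, they define a cone on which $f$ is linear. Cramer's rule bounds $\log H$ by a polynomial.

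Since $\mathcal P$ is down-closed,
$$\Pi_{\mathcal C_t}(u)=|t|\,\Pi_{\mathcal P}([u]_+/|t|)-[-u]_+,$$
where the first term is zero if $t=0$. Polynomial-time linear optimization gives polynomial-time separation, and hence approximate convex minimization [22]. By strong convexity, this approximates the projection of a rational point to any polynomial number of bits. The projection has polynomial bit length, so continued fractions recover it exactly.

Apply Lemma 2 to each coordinate, and put $\mathcal R=[\lambda+\tilde f]_+$. At $t=1$ we have $\lambda+f=\mu\ge0$, so taking the positive part does not increase the error. ∎

To build the mechanism, arrange $\mathcal R$ in layers $1,\dots,l$, each reading only the preceding layer. The inputs and gate values are nonnegative, so they can be carried forward by copy gates. Layer $0$ consists of the demands $x$, copies of $\lambda$, and a variable with rule $z=[1]_+$. The output gates form layer $l$ and are designated as $\lambda$. Apply Lemma 1 to these rules.

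**Algorithm 1 (simultaneous best response with sampling errors).** Start from any profile $s^0$. In round $i$, let $\lambda^i$ denote the posted prices, that is, the bids $\lambda'$.

1. All bids are updated by (6). This involves no valuations.
2. At the same time, the demands become $x^{i+1}=x(\lambda^i)+\zeta^i\in\mathcal X$, where $\zeta^i$ is the sampling error.

**Theorem 5.** *Let $N\ge3$ and let Assumption 3 hold. The mechanism above is concave, has polynomial size, and satisfies P1–P5. More precisely, the following hold in every environment.*

1. *Its equilibria correspond bijectively to the supporting prices.*
2. *If $\sum_i\mathbb E\|\zeta^i\|^2<\infty$, then $x^i\to x^o$ almost surely and in mean square. If the supporting price is also unique, $s^i$ converges almost surely to the NE.*
3. *If $s^0=0$ and all $\zeta^i=0$, then for $i\ge1$,*
$$\|x^i-x^o\|^2\le\frac{\operatorname{poly}(d)\,(1+\bar V)^2}{i},\qquad\bar V=\max_{\mathcal X}V.$$

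**Proof.** The rules determine all bids from $(x,\lambda)$ and require $\mathcal R(x,\lambda,1)=\lambda$. By (10), this is equivalent to $\mu(x,\lambda)=\lambda$. Lemma 1 and (1) give part 1 and P1–P4.

Each layer takes two rounds, one for its values and one for their primed copies. With $T=2l+2$,
$$\lambda^{i+T}=\mathcal R(x^{i+1},\lambda^i,1).$$
Fix a residue class of rounds modulo $T$, and write $\lambda_k,\zeta_k$ for its terms. We analyze it as an inexact version of the dual proximal gradient method [23].

Let $\Phi(\lambda)=\max_{x\in\mathcal X}(V(x)-\lambda^\top x)\ge0$ and $\Theta=\Phi+h$. The function $\Phi$ is convex, and its gradient $-x(\lambda)$ is $1$-Lipschitz. For $\lambda\ge0$,
$$\Theta(\lambda)\ge\|\lambda\|_\infty,\qquad\Theta(\lambda)-V(x^o)\ge\tfrac12\|x(\lambda)-x^o\|^2.\tag{11}$$
The second inequality follows from strong concavity and $h(\lambda)\ge\lambda^\top x^o$. Moreover, $\Theta(\lambda)=V(x^o)$ exactly at the supporting prices. Fix one of them, $\lambda^*$.

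Put $\mu_0=\lambda_0$ and $\mu_{k+1}=\mu(x(\lambda_k)+\zeta_k,\lambda_k)$. Define
$$e_k=\|\lambda_k-\mu_k\|,\qquad\delta_k=\|\mu_{k+1}-\mu_k\|,\qquad r_k=\|\mu_{k+1}-\lambda_k\|.$$
By (10),
$$e_{k+1}^2\le\tfrac1{16}r_k^2\le\tfrac18(\delta_k^2+e_k^2).\tag{12}$$

The vector $\lambda_k+x(\lambda_k)+\zeta_k-\mu_{k+1}$ is a subgradient of $h$ at $\mu_{k+1}$. Combining this with the convexity and smoothness of $\Phi$ gives, for every $\nu\ge0$,
$$\Theta(\mu_{k+1})\le\Theta(\nu)+(\lambda_k-\mu_{k+1}+\zeta_k)^\top(\mu_{k+1}-\nu)+\tfrac12r_k^2.\tag{13}$$
For $\nu=\mu_k$, the right side is at most
$$\Theta(\mu_k)+\tfrac12e_k^2-\tfrac12\delta_k^2+\|\zeta_k\|\delta_k\le\Theta(\mu_k)+\tfrac12e_k^2-\tfrac14\delta_k^2+\|\zeta_k\|^2.$$
Let $W_k=\Theta(\mu_k)-V(x^o)+e_k^2\ge0$. Using (12), we obtain
$$W_{k+1}\le W_k-\tfrac1{16}r_k^2+\|\zeta_k\|^2.\tag{14}$$
Taking $\nu=\lambda^*$ in (13) gives
$$W_{k+1}\le(r_k+\|\zeta_k\|)\,\|\mu_{k+1}-\lambda^*\|+r_k^2.\tag{15}$$

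For part 2, $\sum_k\|\zeta_k\|^2$ is finite almost surely. On that event, (14) shows that $W_k$ is bounded and $r_k\to0$. By (11), $\mu_k$ is bounded, so (15) gives $W_k\to0$. Again by (11),
$$\|x(\lambda_k)-x^o\|^2\le2\|x(\mu_k)-x^o\|^2+2e_k^2\le4W_k.\tag{16}$$
This applies to every residue class, so $x^i\to x^o$ almost surely. Compactness of $\mathcal X$ gives convergence in mean square.

Every limit point of $\lambda^i$ minimizes $\Theta$. If the supporting price is unique, then $\lambda^i\to\lambda^*$. Every other bid is eventually a fixed continuous function of demands and posted prices from a bounded number of rounds earlier. Hence $s^i$ converges to the NE.

For part 3, the circuit has no constant terms, so $s^0=0$ gives $\lambda_0=0$ in every residue class. Thus $W_0\le\bar V$ and $\Theta(\mu_k)\le\Theta(0)=\bar V$. By (11), both $\mu_k$ and $\lambda^*$ lie in $[0,\bar V]^d$. By (14), $r_k\le4\sqrt{\bar V}$. Now (15) gives $W_{k+1}\le3\sqrt d\,(1+\bar V)r_k$, and (14) yields
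$$W_{k+1}^2\le C(W_k-W_{k+1}),\qquad C=144\,d\,(1+\bar V)^2.$$
Since $w+w^2/C$ is increasing for $w\ge0$, induction gives $W_k\le2C/(k+2)$. By (16), $\|x^i-x^o\|^2\le8CT/i$. ∎

**Remark 4.** Suppose each sample function $\psi_n(\cdot;\xi_n)$ is differentiable and $1$-strongly concave, with an unbiased gradient of bounded variance. Let the agents maximize averages of $Q_i$ fresh independent samples. Strong concavity bounds $\|\zeta^i\|$ by the error of the averaged gradient at $x(\lambda^i)$, so $\mathbb E\|\zeta^i\|^2=O(1/Q_i)$. Part 2 then applies whenever $\sum_i1/Q_i<\infty$.

## 5. Application to Wireless Link Scheduling

Consider $R\ge3$ radios, any two of which can communicate. Each radio serves one link at a time. The agents are the $N=\binom R2$ links, and $x_n$ is the fraction of time for which link $n$ is active. The capacity region is the matching polytope of the complete graph [3].

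**Corollary 2.** *For this network, the following hold.*

1. *A certified mechanism needs $2^{\Omega(R)}$ bids, even if it is only required to have an NE with $\|x-x^o\|_1\le1/(2R)$ in each environment $\mathcal E(b)$ with $b\in[0,5R^3]^N$.*
2. *Some concave quadratic mechanism of size polynomial in $R$ satisfies P1–P5 in all environments. In the environments of part 1, exact best responses started at zero reach that accuracy in polynomially many rounds.*

**Proof.** Every polytope between the matching polytope and its $(1+2/R)$-dilate has extension complexity $2^{\Omega(R)}$ [10, 11]; see [12, Theorem 1.1] for this formulation. Theorem 3 with $\varepsilon=1/(2R)$ gives part 1.

Edmonds' inequalities and algorithm [24] verify Assumption 3. In the stated environments $\bar V\le5NR^3$, so Theorem 5 gives part 2. ∎

## 6. Conclusion

A quadratic mechanism that satisfies the monotonicity LMI and implements a capacity region contains a linear programming formulation of that region. Its least message length is therefore governed by extension complexity. Quadratic payments themselves are far less restrictive. With three or more agents, every well-described region with polynomial-time linear optimization has a polynomial-size mechanism satisfying P1–P5.

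Theorem 5 is an existence result and has several limitations. Its circuit is chosen by a probabilistic argument, and its coefficients can be exponentially large in magnitude. Its agents observe individual bids, whereas those of [1] observe only aggregates. Convergence is proved only for undamped best responses. Whether polynomial size can be combined with aggregate observations, or with the proximal and Krasnoselskij steps of [1], remains open.
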